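# Sharp Approximation Thresholds for Density-Based Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Density-based clustering is expensive in high dimensions. We determine how accurately the OPTICS cluster hierarchy of N arbitrary Euclidean points can be computed without comparing all pairs. Let k be the density threshold minPts, and let c\* = √(1+√3) ≈ 1.653. If k may be relaxed by a factor of four, then for every c > c\* the whole hierarchy can be approximated within factor c from Õ(N²/k) distance evaluations. For k ≥ N^{1−γ}, where γ = γ(c) > 0, this takes near-linear time in any dimension. For every c < c\* and k ≤ N/4, an algorithm that only evaluates distances needs Ω(N²) of them if the dimension is unrestricted. If k may not be relaxed and is a fixed fraction of N (at most one half), there are three regimes. Up to logarithmic factors, the optimal number of evaluations is N² for c < √(2+√2), N^{4/3} for √(2+√2) < c < √5, and N for c > √5.

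## 1 Introduction

Clustering is a basic tool for finding structure in data. Density-based methods define a cluster as a connected region in which every point has many neighbors, so they make no assumption on its shape. DBSCAN [7] finds the clusters for one radius, and OPTICS [2] finds them for all radii at once. The remaining parameter is the number k = minPts of neighbors that makes a point dense. In high dimensions, both algorithms may compare all pairs of points.

Schneider and Vlachos [22] aimed for a version of OPTICS with near-linear runtime and a quality guarantee. They stress that nearest neighbors are not enough, because the hierarchy also depends on distances *between* clusters. Their analysis bounds the density estimate of each point, assuming that neighborhoods grow slowly. It does not bound the radius at which two clusters merge.

We ask when these merge radii can be computed cheaply, with no assumption on the data. For small k, any constant-factor guarantee solves the approximate closest-pair problem, as one sees by replacing each point by k copies. For large k, densities can be estimated from a small sample. Merges remain difficult, because two large clusters may be joined by a single pair of points that no sample contains. We show that this difficulty disappears abruptly at the approximation factor

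c\* = √(1+√3) = 1.6528…

We make the following **contributions**:

- **An algorithm above c\*.** For every c > c\*, we approximate all core distances and merge radii within factor c from Õ(N²/k) distance evaluations, with k relaxed by a factor of four (Theorem 8). For k ≥ N^{1−γ(c)}, random projections reduce the runtime to Õ(dN) in dimension d, even if k is relaxed only by a factor 1−δ (Theorem 9).
- **Matching lower bounds.** For c < c\* and k ≤ N/4, Ω(N²) distance evaluations are necessary, however far k is relaxed. Algorithms that read coordinates meet the same constant. Below c\*, constant-pass streaming needs Ω(N) bits, and near-linear runtime would give a near-linear constant-factor algorithm for the bichromatic closest-pair decision problem (Theorem 11).
- **Two further thresholds for exact minPts.** If k may not be relaxed, Õ(N²/k) evaluations suffice for c > √5. For k proportional to N and at most N/2, we determine the exponent on all sides of the thresholds √(2+√2) and √5 (Theorems 10 and 13).

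| Setting | Factor c | Distance evaluations |
|---|---|---|
| k relaxed to ⌈k/4⌉, with 5 ≤ k ≤ N/4 | c < c\* | Θ(N²) |
| | c > c\* | Θ̃(N²/k) |
| k exact, with k = ⌊κN⌋ and fixed 0 < κ ≤ 1/2 | c < √(2+√2) | Θ(N²) |
| | √(2+√2) < c < √5 | Θ̃(N^{4/3}) |
| | c > √5 | Θ̃(N) |

*Table 1: Randomized complexity for Euclidean points of unrestricted dimension that are accessed only through distances.*

The results are theoretical, and the savings grow with k. For constant k they give no speedup.

## 2 Background and Related Work

In fixed dimension, (1+ε)-approximations of DBSCAN, OPTICS and HDBSCAN can be computed in near-linear time [3,9,10]. The cost grows exponentially with the dimension. Mo et al. [19] instead assume a bounded doubling dimension.

In high dimensions, SOPTICS [22] and sDBSCAN [24] use random projections, and their guarantees depend on conditions on the data. Okkels et al. [20] obtain an approximation of DBSCAN through locality-sensitive hashing. For a constant approximation factor, hashing all N points takes time N^{1+Ω(1)}, even with the best known hash functions [1]. For small k this is faster than our algorithm. It reads coordinates, so it does not contradict Table 1.

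The closest algorithms to ours are based on sampling. DBSCAN++ [16] computes densities only at sampled points, and Esfandiari et al. [6] estimate density level sets in almost linear time. Both are analyzed for data drawn from a well-behaved density. In the worst case, replacing one endpoint of an edge of length r by a sampled neighbor can double its length. Our algorithm goes below this factor 2 and reaches the best possible constant. We are not aware of earlier sharp thresholds for this problem.

Several of our tools are known. Estimating the k-th neighbor distance from a sample is standard; see [15]. Algorithm `Link` is a variant of Gilbert's method for the distance between convex hulls [11,12]. Goel et al. [13] used convexity in a related way to approximate furthest neighbors within √2. Predicting distances from the span of a few data points is the Nyström method [23], and is also used in metric indexing [5]. We analyze it by an energy argument in the style of [8]. Kalavas and Psarros [17] study high-dimensional range counting with an exact count and an approximate radius. Their factor is 1+ε, with a query time polynomial in N.

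## 3 Our approach

We sample about N/k points and group the data into cells around them (Section 4). Each cell is connected through its center. It remains to decide which pairs of cells to join.

For this we do not search for the closest pair of two cells. We examine their convex hulls, using a constant number of one-dimensional projections. If the cells contain a pair at distance r, then their hulls are within distance r. We show that this forces an edge of length about c\*r among the few points that the projections select and the two centers (Section 5).

If k must be respected exactly, a sample no longer determines which points are dense. Section 6 gives counting procedures for this case. Section 7 assembles the hierarchy, and Section 8 proves the lower bounds.

### 3.1 Preliminaries

The input is a set P of N points in ℝ^d. Points may coincide and are counted with multiplicity.

| Symbol | Explanation |
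|---|---|
| B(x,r) | Points of P within distance r of x, including x |
| D_k(x) | Core distance: the least r such that B(x,r) has at least k points |
| k, k′ | minPts and its relaxed value, k′ ≤ k |
| S, Z | Random sample and set of hubs |
| z(x) | Center of the cell that contains x |
| ρ(x) | Radius from which x is used to join cells |
| σ(x) | Computed upper bound on D_{k′}(x) |

*Table 2: Notation.*

**Definition 1** The *merge radius* u_k(x,y) is the least r for which P contains a sequence x = v₀, …, v_l = y with D_k(v_i) ≤ r and ‖v_{i−1} − v_i‖ ≤ r for all i. In particular, u_k(x,x) = D_k(x).

Thus u_k(x,y) ≤ r exactly when x and y are core points of the same DBSCAN cluster at radius r. This is the hierarchy that OPTICS displays, with border points omitted as in [4].

**Definition 2** A function ũ is a *(c,k′)-approximation* if, for all x, y ∈ P,

u_{k′}(x,y) ≤ ũ(x,y) ≤ c · u_k(x,y).

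The case k′ = k is *exact minPts*. The density guarantee in [22] also relaxes k by a constant factor.

A *distance evaluation* returns ‖x−y‖ for two chosen data points. Runtimes refer to the real RAM with rounding. We write *whp* for probability at least 1 − N^{−a}, where a is an arbitrarily large constant. The numbers c, δ and ε are constants, with δ, ε ∈ (0,1). Hidden constants may depend on them, and Õ and Θ̃ also hide powers of log N. A *grid radius* is an integer power of 1+ε.

We use Chernoff bounds and the following consequence of random projections. It is stated after the usual amplification by O(log N) independent copies.

**Theorem 1** (Har-Peled, Indyk and Motwani [14]) *For fixed ε > 0, any n ≤ N points in ℝ^d can be preprocessed in time Õ(d·n^{O(1)}) so that, for any fixed query, a (1+ε)-approximate nearest neighbor is returned in time Õ(d) whp.*

We also need two elementary packing facts.

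**Theorem 2**

(a) *Among four points in a ball of radius r, two are within distance √(8/3)·r ≤ c\*r.*

(b) *No three vectors satisfy ‖v_i − v_j‖ > √3 · max(‖v_i‖, ‖v_j‖) for all i ≠ j.*

*Proof* For (a), put the center at the origin. The six squared distances sum to at most 4Σ‖v_i‖² ≤ 16r², and 8/3 < 1+√3. In (b), the vectors would be nonzero with all pairwise cosines below −1/2. The sum of the three unit vectors v_i/‖v_i‖ would then have negative squared length. □

## 4 Pre-process: Data Partitioning

We assign every point to a nearby *hub* that is itself dense. A sampled neighbor of a dense point need not be dense, so the hub has to be chosen with care. There are two modes:

- Mode A has k′ = ⌈k/4⌉, j = ⌈0.3pk⌉ and J = 3j.
- Mode B has k′ = ⌈(1−δ)k⌉ and J = j = ⌈(1−δ/2)pk⌉.

Here p = C₀(log N)/k for a sufficiently large constant C₀. If p > 1, all upper bounds in this paper allow us to store all points and evaluate all distances. We therefore assume p ≤ 1.

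**Algorithm 1** `Cells`(P, k)

1. Put each point into S independently with probability p.
2. For each x, find a list L(x) of J distinct samples. Its largest distance ρ(x) from x must be at most 1+ε times the distance from x to its J-th nearest sample.
3. For x ∈ S, let σ(x) be the distance from x to its j-th nearest sample. For other points, let σ(x) = ρ(x).
4. *Mode A.* For each x, greedily choose a maximal subset of L(x) with pairwise distances above c\*ρ(x). Let z(x) be a member that has at least j points of L(x) within distance c\*ρ(x).
5. *Mode B.* For each x, let z be the first point of L(x).
   - If all of L(x) is within c\*ρ(x) of z, set z(x) = z.
   - Otherwise choose z′ ∈ L(x) with ‖z−z′‖ > c\*ρ(x), and put x in the group indexed by (z,z′).

   Scan each group by increasing ρ. Assign x to an earlier hub of its group within distance ρ(x), if there is one. Otherwise make x a hub of the group and set z(x) = x.

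Let Z be the set of all hubs. The *cell* of a hub z consists of the points x with z(x) = z.

**Theorem 3** *Whp, every x ∈ P satisfies*

D_{k′}(x) ≤ σ(x) ≤ ρ(x) ≤ (1+ε)D_k(x),  (1)

‖x − z(x)‖ ≤ ρ(x) and σ(z(x)) ≤ c\*ρ(x).  (2)

*Moreover, |Z| = Õ(N/k) in mode A and |Z| = Õ((N/k)²) in mode B. The algorithm uses Õ(N²/k) distance evaluations.*

*Proof* Break ties between distances by index. By Chernoff bounds, whp |S| = O(pN), the k nearest points of every x include at least J samples, and its k′−1 nearest points include fewer than j. This gives (1). Exact lists cost N|S| evaluations, and steps 4 and 5 cost O(J) per point.

In mode A, the greedy subset has at most three members by Theorem 2(a). Every point of L(x) is within c\*ρ(x) of one of them. Since |L(x)| = 3j, the required member exists, and (2) follows. All hubs lie in S.

In mode B, the first case gives (2) directly. A hub z taken from a group satisfies σ(z) ≤ ρ(z) ≤ ρ(x), which also gives (2). To count the hubs, let o be the midpoint of z and z′. For x in the group (z,z′), the parallelogram law gives

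‖x−o‖² ≤ ρ(x)² − ‖z−z′‖²/4 ≤ (1 − (1+√3)/4)·ρ(x)² ≤ ρ(x)²/3.

Two hubs x, y of this group therefore satisfy

‖x−y‖ > max(ρ(x), ρ(y)) ≥ √3 · max(‖x−o‖, ‖y−o‖).

By Theorem 2(b), the group has at most two hubs. Hence |Z| ≤ |S| + 2|S|². □

## 5 Neighborhood between Cells

Let X and X′ be nonempty sets that lie within distance r of points z and z′, respectively. The next algorithm repeatedly projects both sets onto a line and selects the points that reach furthest towards the other set.

**Algorithm 2** `Link`(X, X′, r)

1. Set w₀ = 0 and T = ⌈25/ε²⌉.
2. For t = 1, …, T:
   - Let g = w_{t−1}/‖w_{t−1}‖. Choose x_t ∈ X minimizing ⟨x,g⟩ and y_t ∈ X′ maximizing ⟨y,g⟩, each up to an additive error εr. If w_{t−1} = 0, choose arbitrarily.
   - Set w_t = w_{t−1} + x_t − y_t.
3. Return x₁, …, x_T and y₁, …, y_T.

Coordinates are not needed. As a function of x, the value 2⟨x,w_t⟩ differs by a constant from Σ_{i≤t}(‖x−y_i‖² − ‖x−x_i‖²). Exact extreme points therefore cost O(T(|X|+|X′|)) distance evaluations in total.

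The next theorem is the source of the constant c\*. If the selected points have small variance, two of them from opposite sets are close. If those of one set have large variance, their mean is near their center, and that center is close to the other set.

**Theorem 4** *Suppose that ‖z−z′‖ ≤ 3r and that some pair in X × X′ is within distance (1+2ε)r. Then:*

(a) *Some x_i and y_j are within distance √3(1+5ε)r.*

(b) *Some point of {z, x₁, …, x_T} and some point of {z′, y₁, …, y_T} are within distance c\*(1+5ε)r.*

*Proof* Scale so that r = 1, and put θ = 1+4ε. Comparing x_t and y_t with the close pair gives ⟨x_t − y_t, w_{t−1}⟩ ≤ θ‖w_{t−1}‖. Also ‖x_t − y_t‖ ≤ 5. Hence

‖w_t‖² ≤ (‖w_{t−1}‖ + θ)² + 25,

and induction gives ‖w_t‖ ≤ θt + 5√t. Let a and b be the means of the x_t and of the y_t. With H = 1+5ε, we obtain ‖a−b‖ = ‖w_T‖/T ≤ H.

Let s² be the average of ‖x_t − a‖², and let s′² be the average of ‖y_t − b‖². The rest of the argument is symmetric in the two sets, so assume s′ ≤ s. Put τ = ‖a−z‖. The average of ‖x_t − z‖² equals τ² + s², so τ² + s² ≤ 1. Now

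avg_{i,j} ‖x_i − y_j‖² = ‖a−b‖² + s² + s′² ≤ H²(1 + 2s²),  (3)

avg_j ‖z − y_j‖² = ‖z−b‖² + s′² ≤ H²((1+τ)² + s²) ≤ H²(2 + 2τ).  (4)

Since s ≤ 1, (3) proves (a). If s² ≤ √3/2, the right side of (3) is at most H²(1+√3). Otherwise τ² ≤ 1 − √3/2 = ((√3−1)/2)², and the right side of (4) is at most H²(1+√3). This proves (b). □

## 6 Density Estimate with Exact minPts

This section is needed only for k′ = k. We treat one cell and one radius. Place the center of the cell, which is a data point, at the origin, and scale the radius to 1. Let X ⊆ B(0,1) and Y = B(0,2). Then B(x,1) ⊆ Y for all x ∈ X.

**Definition 3** A real number ν is a *valid count* for x if |B(x,1)| ≤ ν ≤ |Y ∩ B(x,c)|.

Valid counts form an interval. If one trial returns a valid count with probability at least 3/4, the median of O(log N) independent trials is therefore valid whp.

### 6.1 Predicted distances

Let V be a subspace spanned by data points, called *pivots*. Write x = x_V + x^⊥, with x_V ∈ V and x^⊥ orthogonal to V. Define the predicted squared distance and its error by

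π_V(x,y) = ‖x‖² + ‖y‖² − 2⟨x_V, y_V⟩ = ‖x_V − y_V‖² + ‖x^⊥‖² + ‖y^⊥‖²,

e_V(x,y) = π_V(x,y) − ‖x−y‖² = 2⟨x^⊥, y^⊥⟩.

The prediction can be computed from distances to the origin and to the pivots.

**Theorem 5** *Let x ∈ X and y ∈ Y.*

(a) *‖x−y‖² ≤ 2π_V(x,y).*

(b) *If ‖x−y‖ ≤ 1 and ‖x^⊥‖ ≤ s, then π_V(x,y) ≤ 1 + 2s(1+s).*

(c) *If V_{t+1} = V_t + span(y_{t+1}) for points y_{t+1} ∈ Y, then Σ_t e_{V_t}(x, y_{t+1})² ≤ 16.*

*Proof* Part (a) follows from ‖x^⊥ − y^⊥‖² ≤ 2‖x^⊥‖² + 2‖y^⊥‖². In (b), we have ‖y^⊥‖ ≤ 1+s, so the error is at most 2s(1+s). For (c), let q_t be the component of y_{t+1} orthogonal to V_t. The q_t are mutually orthogonal and have length at most 2. The t-th error is 2⟨x,q_t⟩, so Bessel's inequality gives the claim. □

### 6.2 Counting

A point whose distance from x lies between 1 and c may be counted or not. We give weight 1/2 to the points predicted to lie in this range. If this fails, a random such point is likely to have a large error. By Theorem 5(c), that cannot happen often if we keep adding these points as pivots.

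**Theorem 6** *Fix s ∈ [0,1] and c with c² > max(2, 1 + 2s(1+s)). Let V₀ be spanned by O(1) pivots, and suppose that every x ∈ X is within distance s of V₀. Valid counts for all x ∈ X can be computed whp with Õ(N) distance evaluations and in time Õ(dN). In particular, taking s = 1 and V₀ = {0}, this holds for every X when c > √5.*

*Proof* Choose η > 0 with c² ≥ max(2+6η, 1+2s(1+s)+3η), and let L = ⌈128/η²⌉. For a point x, perform the following steps for t = 0, …, L−1.

Round ‖x‖² and the coordinates of x_{V_t} in an orthonormal basis of V_t. Use a fixed precision such that the resulting predictions π̃(x,y) are within η of π_{V_t}(x,y) for all y ∈ Y. As V_t has constant dimension, the rounded data take O(1) possible values. Define

A_t = {y ∈ Y : π̃(x,y) ≤ 1+2η},

M_t = {y ∈ Y : 1+2η < π̃(x,y) ≤ c²−2η},

ν_t = |A_t| + |M_t|/2.

Obtain V_{t+1} by adding a uniformly random point of M_t as a pivot. If M_t is empty, keep V_t.

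By Theorem 5(a), all points of A_t are within distance c of x. By Theorem 5(b), all points outside A_t ∪ M_t are further than 1 from x. A point of M_t whose error has absolute value at most η has distance in (1,c]. Hence ν_t is valid unless more than half of M_t has a larger error.

Whenever ν_t is invalid, the next pivot therefore has conditional expected squared error at least η²/2. By Theorem 5(c), the expected number of invalid steps is at most 32/η² ≤ L/4. For a uniformly random t, the count ν_t is valid with probability at least 3/4. We take the median of O(log N) trials.

Within one trial, all points x with the same history of rounded data share their pivots and their sets A_t and M_t. This does not change the process seen by any single x. There are O(1) histories. Each costs O(|Y|) evaluations, and each x costs O(1) more. □

Below √5, Theorem 6 applies only to points close to a small subspace. The remaining points have another useful property: many of them lie at distances between 1 and c from each other. This widens their intervals of valid counts enough for sampling to succeed.

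**Theorem 7** *For every c > √(2+√2), valid counts for all x ∈ X can be computed whp with Õ(N^{4/3}) distance evaluations.*

*Proof* See the appendix. □

## 7 Density-Based Clustering using Reachability

### 7.1 The reachability plot

Our output is a connected graph G on P with vertex values σ. An edge xy has weight max(σ(x), σ(y), ‖x−y‖). Put ũ(x,x) = σ(x). For x ≠ y, let ũ(x,y) be the smallest possible maximum weight on a path from x to y.

Prim's algorithm turns G into a reachability plot. It lists the points as p₁, …, p_N and records the weight h_i of the edge that adds p_i. It finishes each component of the edges of weight at most r before it uses a heavier edge. Thus ũ(p_i,p_j) = max_{i<l≤j} h_l for i < j.

If σ ≥ D_{k′}, then ũ ≥ u_{k′} by Definition 1. To prove ũ ≤ c·u_k, it suffices to show that for all x and y,

ũ(x,y) ≤ c·r₀, where r₀ = max(D_k(x), D_k(y), ‖x−y‖).  (5)

Indeed, (5) can be applied to every step of an optimal sequence in Definition 1.

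### 7.2 The algorithm

For a hub z and a grid radius r, define

X(z,r) = {z} ∪ {x : z(x) = z and εr < ρ(x) ≤ r}.

By (2), this set lies within distance r of z. Points with ρ(x) ≤ εr are represented by their hub. This keeps the cost independent of the ratio between the largest and smallest distance.

**Algorithm 3** `HullOPTICS`(P, k)

1. Run `Cells`. Join every x to z(x), and join every pair of hubs.
2. For every pair of hubs z, z′ at distance Δ > 0 and every grid radius r ∈ [Δ/3, Δ], run `Link`(X(z,r), X(z′,r), r). Add the shortest edge among the pairs in Theorem 4(b).
3. Return the graph and its reachability plot.

### 7.3 Theoretical Analysis

We first bound the quality and the number of evaluations, then the runtime and memory. Finally we treat exact minPts.

**Theorem 8** *Fix c > c\* and a sufficiently small ε. For every Euclidean point set and every k ≤ N, `HullOPTICS` returns a (c,k′)-approximation whp. It uses Õ(N²/k) distance evaluations for k′ = ⌈k/4⌉, and Õ(N³/k²) for k′ = ⌈(1−δ)k⌉. The runtime is Õ(d) times these bounds.*

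*Proof* By (1), σ ≥ D_{k′}, and (5) holds for x = y. Let x ≠ y, z = z(x), z′ = z(y) and Δ = ‖z−z′‖. If r₀ = 0, then (1) and (2) show that the path x, z, z′, y has weight zero.

Otherwise let r be the least grid radius that is at least (1+ε)r₀. Then ρ(x), ρ(y) ≤ r and Δ ≤ 3r. By (1) and (2), both hubs have σ-value at most c\*r. Every point v of their cells with ρ(v) ≤ r reaches its hub with weight at most c\*r.

If Δ ≤ r, the hubs are equal or are joined by an edge of weight at most c\*r. If Δ > r, the algorithm calls `Link` for z, z′ and r. The point x belongs to X(z,r) or is within εr of z, and the same holds for y and z′. The two sets thus contain a pair within distance (1+2ε)r. By Theorem 4(b), the added edge has weight at most c\*(1+5ε)r. In both cases,

ũ(x,y) ≤ c\*(1+5ε)(1+ε)²·r₀ ≤ c·r₀.

Every cell takes part in O(|Z|/ε) calls. Step 2 therefore uses O(N|Z|/ε³) evaluations, and Theorem 3 gives the stated bounds. □

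With coordinates, we can avoid comparing every point with every hub. All expensive steps compare the N points with a small set, either of samples or of directions. Theorem 1 lets us index that small set.

**Theorem 9** *For every c > c\* and δ ∈ (0,1), there is a constant C = C(c) such that a (c, ⌈(1−δ)k⌉)-approximation can be computed whp in time Õ(dN + d(N/k)^C). In particular, the time is Õ(dN) for k ≥ N^{1−1/C}.*

*Proof* See the appendix. □

**Corollary 1** *Fix c > c\*, and let N and k be known. A streaming algorithm with O(1) passes that stores Õ((N/k)²) points builds, whp, a summary from which a (c, ⌈k/4⌉)-approximation can be evaluated at any two given data points.*

*Proof* Use mode A and draw S in the first pass. The values ρ(x), σ(x) and z(x) can then be recomputed from x and S. Run all O(|Z|²) calls of `Link` together, with one pass per iteration. Keep the hubs and the endpoints of the added edges. Every other point is a leaf of G, and its edge can be restored when the point is queried. □

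For exact minPts, the centers of the cells may fail to be dense. We therefore use Theorem 4(a), which avoids them. Its factor √3 is smaller than the factors needed for counting.

**Theorem 10** *For every Euclidean point set and every k ≤ N, a (c,k)-approximation can be computed whp*

(a) *for c > √5, with Õ(N²/k) distance evaluations and in time Õ(dN²/k);*

(b) *for c > √(2+√2), with Õ(N^{7/3}/k) distance evaluations.*

*Proof* Choose c₀ < c above the respective threshold, and choose ε small. Draw S as in Algorithm 1 and evaluate all distances between S and P. Let z(x) be the sample nearest to x. Whp, |S| = Õ(N/k) and ‖x − z(x)‖ ≤ D_k(x) for all x.

*Core distances.* We compute values ρ(x) with

‖x − z(x)‖ ≤ ρ(x) ≤ (1+ε)D_k(x) and D_k(x) ≤ c₀ρ(x).  (6)

Write z = z(x), t = ‖x−z‖ and D = D_k(z). The value D is known. The triangle inequality gives max(t, D/2) ≤ D_k(x) ≤ t + D. If t ≥ 2D, then ρ(x) = t satisfies (6).

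The other points of the cell have D/2 ≤ D_k(x) ≤ 3D. For each of the O(1) grid radii r ∈ [D/2, 3(1+ε)D], apply Theorem 6 or 7, with factor c₀, to those of them within distance r of z. Let ρ(x) be the least radius at which x receives a count of at least k. The least grid radius r ≥ D_k(x) qualifies, and every qualifying r satisfies D_k(x) ≤ c₀r. This proves (6). Set σ = c₀ρ, so that σ ≥ D_k.

*The graph.* Scan each cell by increasing ρ. Join x to an earlier *anchor* of the cell within distance √3ρ(x), if there is one. Otherwise make x its own anchor. By (6) and Theorem 2(b), a cell has at most two anchors.

Join every pair of anchors a, a′. Let z, z′ be the centers of their cells, which may be equal, and put r₁ = max(ρ(a), ρ(a′), ‖z−z′‖/3). Note that ‖a−a′‖ ≤ 5r₁. For each grid radius r ∈ [r₁, 5r₁], run `Link` on the points with ρ ≤ r that are assigned to a and to a′. Add the shortest edge from Theorem 4(a).

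*Quality.* We verify (5). For x = y it follows from (6). If r₀ = 0, then x, y and their anchors coincide and have σ = 0. Otherwise take r as in the proof of Theorem 8, and let a and a′ be the anchors of x and y. Every point with ρ ≤ r reaches its anchor with weight at most c₀r.

If a ≠ a′, then r ≥ r₁ by (6). For r ≥ 5r₁, the edge aa′ has weight at most c₀r. For r < 5r₁, Theorem 4(a) supplies an edge of weight at most max(c₀, √3(1+5ε))·r = c₀r. Thus ũ(x,y) ≤ c₀(1+ε)²r₀ ≤ c·r₀.

*Cost.* We solve O(|S|) counting problems, and all other steps use O(N|S|) evaluations. □

## 8 Lower Bounds

All bounds hold for randomized algorithms that succeed with probability at least 2/3. Bounds on distance evaluations concern algorithms with no other access to the points, and the instances have dimension O(N).

We repeatedly use the following *search argument*. Suppose that an instance has M variants, that no output is correct for both the instance and a variant, and that each evaluation distinguishes at most one variant from the instance. On the original instance, an algorithm must detect each variant with probability at least 1/3. It therefore needs M/3 evaluations.

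The first construction makes both (3) and (4) tight.

**Theorem 11** *Fix c < c\*, and let 1 ≤ k′ ≤ k ≤ N/4. The following hold even if a (c,k′)-approximation is required at only one specified pair of points.*

(a) *Ω(N²) distance evaluations are necessary.*

(b) *A streaming algorithm with O(1) passes needs Ω(N) bits, even in dimension O(log N).*

(c) *There is a constant C for which the following problem reduces, whp and in time Õ(dN), to one such instance in dimension O(log N): given ⌊N/4⌋ red and ⌊N/4⌋ blue points in ℝ^d, decide whether some red–blue distance is at most 1 or all are at least C.*

*Proof* Let n = ⌊N/4⌋, s² = √3/2 and τ = (√3−1)/2, so that s² + τ² = 1. Given unit vectors a₁, …, a_n and b₁, …, b_n, define

x_i = (0, s·a_i), y_j = (1, s·b_j), z = (−τ, 0), z′ = (1+τ, 0).

The remaining points are copies of z and z′, with at least n ≥ k at each location. Then

‖x_i − z‖ = ‖y_j − z′‖ = 1,

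‖x_i − z′‖ = ‖y_j − z‖ = c\*,

‖z − z′‖ = √3,

‖x_i − y_j‖² = 1 + √3(1 − ⟨a_i,b_j⟩).

All points have D_k ≤ 1. Suppose that μ = max_{i,j}⟨a_i,b_j⟩ is nonnegative. Every sequence from z to z′ must cross between the two sides, and the shortest crossing is a pair x_i, y_j. Hence

u_k(z,z′)² = u_{k′}(z,z′)² = 1 + √3(1−μ).  (7)

(a) Take all 2n vectors orthonormal, so that the merge radius is c\*. In variant (i,j), replace b_j by a_i. Only the distance ‖x_i − y_j‖ changes, and the merge radius becomes 1. The search argument applies with M = n².

For (b) and (c), choose η > 0 with 1 + √3(1−η) > c²(1 + √3η). By (7), an approximation distinguishes μ ≥ 1−η from μ ≤ η. (If μ < 0, the merge radii are at least c\*.)

(b) Fix n unit vectors in dimension O(log N) whose pairwise inner products are at most η. Normalized random sign vectors have this property whp. Use them as both the a_i and the b_i. Given two subsets of {1, …, n}, one player inserts x_i for each i in the first subset, and the other inserts y_i for each i in the second. Missing points are replaced by copies of z and z′. The approximation decides whether the subsets intersect, which requires Ω(n) bits of communication [18]. A constant-pass algorithm yields a protocol that sends its memory O(1) times.

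(c) We use random Fourier features [21]. Draw ℓ = O(η⁻² log N) Gaussian vectors g_t with covariance ηI. Map each input point p to the unit vector

φ(p) = ℓ^{−1/2}·(cos⟨g_t,p⟩, sin⟨g_t,p⟩)_{t≤ℓ}.

By Hoeffding's inequality, whp every ⟨φ(p),φ(q)⟩ is within η/2 of exp(−η‖p−q‖²/2). Use the red images as the a_i and the blue images as the b_j. Choose C with exp(−ηC²/2) ≤ η/2. The two cases then give μ ≥ 1−η and μ ≤ η. □

To our knowledge, no N^{1+o(1)}-time algorithm is known for the problem in (c), for any constant C, in high dimensions. The next theorem shows that the cost N²/k cannot be avoided by accepting a larger factor.

**Theorem 12** *For every c and 2 ≤ k′ ≤ k ≤ N/2, a (c,k′)-approximation needs Ω(N²/k) distance evaluations.*

*Proof* Place k copies at each of ⌊N/(2k)⌋ orthonormal vectors. Place each remaining point at a further orthonormal vector of its own, where it has D_{k′} = √2. A variant moves one remaining point onto one group of copies, so that its D_k becomes 0. Only the distances between this point and this group change. There are Ω(N²/k) variants. □

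**Theorem 13** *Let 2 ≤ k ≤ N/2. A (c,k)-approximation, even of the core distances alone, needs*

(a) *Ω(Nk) distance evaluations if c < √(2+√2);*

(b) *Ω(k^{4/3}) distance evaluations if c < √5.*

*Proof* For (a), take k−1 points a_i/√2 and N−k+1 points (1 + 1/√2)·b_j, where all a_i and b_j are orthonormal. Points of the first kind are at distance 1 from each other and at distance √(2+√2) from all others. Their core distance is thus √(2+√2). Replacing b_j by a_i changes a single distance and lowers the core distance of a_i/√2 to 1. There are Ω(Nk) variants. Part (b) is proved in the appendix. □

Theorems 8 and 10–13, together with the trivial upper bound N², give Table 1.

## 9 Conclusion

When minPts is large and may be relaxed, the distances between clusters can be recovered as cheaply as the densities, provided that the approximation factor exceeds √(1+√3). Below this factor, a large minPts does not reduce the number of distance evaluations. For exact minPts proportional to N, there are two further thresholds, with complexity Θ̃(N^{4/3}) between them.

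Three questions remain open. We do not know the complexity at the threshold values themselves, or the tight dependence on k for exact minPts below √5 when k = o(N). We also do not know the best exponent C in Theorem 9.

## 10 Appendix

**Proof of Theorem 7.** Put β = 1/12 and ℓ = ⌈N^{1/3}⌉. Choose η ∈ (0,1) so that s = √((1+η)/2) satisfies 1 + 2s(1+s) < c². This is possible because the left side equals 2+√2 at η = 0.

We use the following consequence of Theorem 5(c). Let W ⊆ Y be nonempty and let L ≥ 1 be an integer. Choose t uniformly from {0, …, L−1}, and let V be spanned by t independent uniform points of W. Since the next point drawn would again be uniform in W, every x ∈ X satisfies

E[ avg_{y∈W} e_V(x,y)² ] ≤ 16/L.  (8)

We work in rounds, and X denotes the set of points that still lack a count. If |X| ≤ ℓ, we evaluate all distances between X and Y and stop. Otherwise we treat two kinds of points.

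*Points with a wide interval of valid counts.* Let ψ(x) be the fraction of y ∈ X with 1 < ‖x−y‖ ≤ c. With O(log N) samples per point, estimate every ψ(x) within β/2 whp. Let X₁ contain the points whose estimate is at least 3β/2. Then ψ ≥ β on X₁, and ψ ≤ 2β outside X₁.

Draw V as in (8), with W = Y∖X and L = ℓ, and evaluate all distances between Y and the pivots. Fix x ∈ X₁. For y ∈ W, define

- g(y) = 1 if π_V(x,y) ≤ 2, and g(y) = 0 otherwise;
- f(y) = 1 if ‖x−y‖ ≤ 1, f(y) = 0 if ‖x−y‖ > c, and f(y) = g(y) otherwise.

The sum F = Σ_{y∈W} f(y) lies between |W ∩ B(x,1)| and |W ∩ B(x,c)|. (If W is empty, F = 0 and needs no estimate.) The sum of the g(y) is known without further evaluations. Since c² > 3, f(y) ≠ g(y) implies |e_V(x,y)| ≥ 1. By (8), this happens for an expected fraction of at most 16/ℓ of W.

Estimate Σ(f−g) from q independent uniform samples of W, and add Σg. The resulting estimate of F has mean squared error at most 16N²/(ℓq). Take q = ⌈C₁N²/(ℓ|X|²)⌉ for a large constant C₁. By Markov's inequality, the error is at most β|X|/4 with probability at least 7/8.

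With O(1) further samples, and with the same accuracy and probability, estimate

F′ = (|X ∩ B(x,1)| + |X ∩ B(x,c)|)/2.

Since ψ(x) ≥ β, the number F + F′ is at least β|X|/2 away from both ends of the interval of valid counts. The sum of the two estimates is therefore valid with probability at least 3/4. We take the median of O(log N) independent trials. As |X| > ℓ, one trial for all of X₁ uses

O(Nℓ + |X|q) = O(Nℓ + N²/(ℓ|X|)) = O(N^{4/3})

evaluations.

*Points close to a small subspace.* Draw V₀ as in (8), with W = X and L = ⌈16/(βη²)⌉. Let X₂ contain the points of X within distance s of V₀. Theorem 6 gives valid counts for X₂ with Õ(N) evaluations.

*Progress.* We claim that the expected size of X₁ ∪ X₂ is at least β|X|. We may assume |X₁| < β|X|. Consider a uniformly random ordered pair (x,y) ∈ X².

- Its distance lies in (1,c] with probability at most 3β.
- Its distance exceeds c with probability at most 1/2. Indeed, such pairs form a triangle-free graph by Theorem 2(b), and Mantel's theorem applies.
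- By (8), |e_{V₀}(x,y)| > η with probability at most β.

Thus π_{V₀}(x,y) ≤ 1+η with probability at least 1/2 − 4β. In that case ‖x^⊥‖² + ‖y^⊥‖² ≤ 1+η, so x or y belongs to X₂. Hence E|X₂| ≥ (1/4 − 2β)|X| = β|X|.

The expected size of X shrinks by a factor 1−β per round, so O(log N) rounds suffice whp. □

**Proof of Theorem 9.** We implement `HullOPTICS` in mode B. Only two tasks compare all N points with many others: computing the lists L(x), and finding the extreme points in `Link`.

*Lists.* Assign the samples independently and uniformly to J² groups, and build the structure of Theorem 1 for each group. For a fixed x, its J nearest samples fall into different groups with probability at least 1/2. In that case, querying all groups returns J distinct samples within the distance required by Algorithm 1. Repeat this O(log N) times, and keep the J nearest distinct samples found. Since J = O(log N), all lists are computed whp in time Õ(dN + d|S|^{O(1)}). The rest of `Cells` fits within this bound.

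*Extreme points.* Consider a set X in the unit ball about the origin and Q ≤ N unit directions. For each direction g, we want a point of X that minimizes ⟨x,g⟩ up to error ε. Maximization is the same task for −g. Define

x̃ = (x, √(1−‖x‖²)) and g̃ = (−g, 0).

Then ‖x̃ − g̃‖² = 2 + 2⟨x,g⟩ ≤ 4. Store the vectors g̃ using Theorem 1 with approximation factor √(1+ε/4). A query x̃ then returns a stored direction that minimizes ⟨x,g⟩ up to error ε/2.

For each multiple θ of ε/2 in [−1, 1+ε], start with all Q directions and scan X in a fixed order, until the points or the directions run out. For the current point x, query the structure and obtain a direction g.

- If ⟨x,g⟩ ≤ θ + ε/2, record x for g and delete g. Rebuild the structure with fresh randomness, and query x again.
- Otherwise move to the next point.

Each structure is queried only with points of the fixed set X, so all answers are correct whp. If ⟨x,g⟩ ≤ θ, then g is deleted before the scan leaves x. Apply this to the least θ that is at least min_{x∈X}⟨x,g⟩. It shows that the best point recorded for g is within ε of the minimum.

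There are O(|X|+Q) queries and O(Q) rebuilds. The time is Õ(d|X| + dQ^{O(1)}).

*Total cost.* Run all calls of `Link` together, one iteration at a time. In one iteration, each set X(z,r) receives at most |Z| directions, which we answer as above after translating and scaling. There are O(|Z|²) sets in use. A point x satisfies εr < ρ(x) ≤ r for only O(1) grid radii, so the sets have total size O(N + |Z|²). The graph also has O(N + |Z|²) edges.

Since T = O(1) and |Z| = Õ((N/k)²), the total time is Õ(dN + d(N/k)^C) for a constant C that depends only on ε, and hence only on c. The quality guarantee is that of Theorem 8. □

**Proof of Theorem 13(b).** We may assume that k is large. Put

n = ⌊k/2⌋, m = ⌊n^{1/3}⌋, λ = n/m, K = ⌊λ/2⌋.

Note that m ≤ √λ. We give a random instance on which every deterministic algorithm with Q ≤ nm/1000 evaluations succeeds with probability below 2/3. By averaging, this also rules out randomized algorithms.

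*The instance.* Place k−K points at the origin and m red points at orthonormal vectors a₁, …, a_m. The red point a_i has label i. There are n blue points. Each has an independent uniform label in {1, …, m} and an independent fair bit. A blue point with label i and bit 1 lies at 2a_i. A blue point with bit 0 lies at twice a new orthonormal vector of its own. All remaining points lie at one distant location in a further orthogonal direction.

Let J_i be the number of blue points at 2a_i. These points and the origin are at distance 1 from a_i. All other blue points are at distance √5. Hence

D_k(a_i) ≤ 1 if J_i ≥ K, and D_k(a_i) ≥ √5 if J_i < K−m.  (9)

As c < √5, no output for a_i is correct in both cases.

*Few bits are seen.* Call a blue point *revealed* once it has been compared with another point of the same label. All other evaluations have answers that do not depend on the bits.

At most 4Q/m blue points take part in m/2 or more evaluations. Now consider an evaluation of an unrevealed blue point y that has had fewer than m/2 earlier ones. Condition on all bits, all other labels and the history. The label of y is then uniform among the labels that none of its earlier partners has. So this evaluation reveals y with probability at most 2/m. Each evaluation involves at most two blue points, and therefore the expected number of revealed points is at most 8Q/m.

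Let 𝓕 consist of all labels and the bits of the revealed points. It determines the output. Given the labels, the algorithm reads a bit only when it reveals that point. Conditioned on 𝓕, the other bits are thus still independent and fair. If U_i blue points of label i are unrevealed, then J_i is a known number plus a Binomial(U_i, 1/2) variable. These variables are conditionally independent for different i.

*Most counts remain undecided.* Call i *open* if U_i ≥ λ/4 and |E[J_i | 𝓕] − K| ≤ 3√λ. An index can fail to be open for three reasons.

- Fewer than λ/2 blue points have label i. This has probability o(1).
- More than λ/4 of them are revealed. This affects an expected fraction of at most 32Q/(nm) ≤ 0.032 of the indices.
- The conditional mean is too far from K. Since J_i is Binomial(n, 1/(2m)), we have E(J_i − K)² ≤ λ/2 + 1. By the inequalities of Jensen and Markov, this case has probability at most 1/18 + o(1).

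The expected fraction of indices that are not open is therefore at most 0.1. With probability at least 0.8, at least m/2 indices are open.

For an open index, J_i has conditional standard deviation at least √λ/4. Both K and K−m lie within 4√λ of its conditional mean, hence within 16 standard deviations. By the central limit theorem, each case of (9) has conditional probability at least an absolute constant p₀ > 0. So the output is wrong at each open index with probability at least p₀, through events that are conditionally independent.

The success probability is thus at most 0.2 + (1−p₀)^{m/2} < 2/3. Since nm = Θ(k^{4/3}), the claim follows. □
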